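# Trading queries for tractability in robust cardinality-constrained optimization with information discovery

Claude

*Autonomous unpublished manuscript*

Keywords : *robust optimization, decision-dependent information discovery, matroids, approximation algorithms, resource augmentation.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), the decision maker observes a few uncertain parameters before committing to a solution. The model was introduced in [16], and exact algorithms for cost uncertainty are given in [12, 14]. Its complexity has been studied more recently, for cost uncertainty in [3] and for selection under a discrete budget in [4]. The closest work is that of Chen and Poss [5], on a single constraint under a continuous budget. Their problem is NP-hard for selection, and polynomial for a constant number $q$ of queries whenever a cardinality-constrained version of the nominal problem is polynomial.

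As far as we know, no approximation guarantee has been published for that model when $q$ is part of the input. The works above treat $q$ as a hard limit, although it is often possible to buy more measurements. We therefore ask: *how many queries does an efficient algorithm need in order to compete with the best choice of $q$ queries?* We study this question for the following class, singled out in [5, Section 3.2].

**Definition 1** *An instance of an exact-cardinality problem* Π *consists of costs $c\in\mathbb Z^n_{\ge0}$ and a set $\mathcal Y\subseteq\{0,1\}^n$ of solutions, all with the same number $p$ of ones.*

Examples are selection, spanning trees, matroid bases, assignments and paths in layered graphs. **All problems in this paper are of this kind.** We identify solutions with subsets of $[n]$, write $v(S)=\sum_{i\in S}v_i$, and let $\mathcal Y_T=\{y\in\mathcal Y\mid c(y)\le T\}$.

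Given a rational budget $\Gamma$ and an integer $b$, let $\Xi=\{\xi\in[0,1]^n\mid \xi([n])\le\Gamma\}$ and $\Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i,\ \forall i\in Q\}$. The value of a query set $Q\subseteq[n]$ is

$$\Phi(Q)=\max_{\mu\in\Xi}\ \min_{y\in\mathcal Y}\left\{c(y)\ \middle|\ \xi(y)\le b,\ \forall\xi\in\Xi(Q,\mu)\right\},$$

with $\min\emptyset=+\infty$. Enlarging $Q$ cannot increase $\Phi(Q)$, so the problem of [5] can be written as

$$\mathrm{OPT}(q)=\min_{|Q|\le q}\Phi(Q).\tag{DDID-Π}$$

We denote by $\Phi^+(Q)\le\Phi(Q)$ the value obtained when $b$ is replaced by $b+1$. The robust constraint is infeasible if $b<0$ and redundant if $b\ge\min\{p,\Gamma\}$. We thus assume that $b\ge0$ and that

$$d:=p-b>0,\qquad \delta:=\Gamma-b>0 .$$

Our algorithms rely on a budgeted version of Π.

**Definition 2** *Let $\alpha\ge 1$. An $\alpha$-oracle is a polynomial-time algorithm that, given $T$ and $\mu\in[0,1]^n$, either returns $y\in\mathcal Y_{\alpha T}$ with $\mu(y)\le\mu(y')$ for all $y'\in\mathcal Y_T$, or correctly reports that $\mathcal Y_T=\emptyset$.*

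### 1.1 Our contributions

We first show that additional queries are unavoidable. For spanning trees, even feasibility is hard to achieve without a constant fraction of extra queries. We then show that $O(q^2)$ queries suffice to transfer the guarantee of any $\alpha$-oracle to DDID-Π. For matroids, $O(q)$ queries give an approximation scheme, so the number of extra queries needed for this class is of order exactly $q$, unless P = NP.

The same tools give a structural result for integer $\Gamma$. If $q$ queries are enough for mere feasibility, then $O(q^3)$ queries are as good as observing all $n$ coefficients, and this order is tight.

**Theorem 1** *There is a constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm finds a set $Q$ with $|Q|\le(1+\gamma)q$ and $\Phi^+(Q)<\infty$ for every instance of DDID-SpanningTree on a multigraph with $\mathrm{OPT}(q)<\infty$.*

**Theorem 2** *If* Π *has an $\alpha$-oracle and $\mathrm{OPT}(q)<\infty$, then a set $Q$ with $|Q|\le4q^2$ and $\Phi(Q)\le\alpha\,\mathrm{OPT}(q)$ can be found in polynomial time.*

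**Theorem 3** *Let $\mathcal Y$ be the set of bases of a matroid given by an independence oracle, and let $\mathrm{OPT}(q)<\infty$. One can find in polynomial time:*

*(a) for any fixed $\varepsilon>0$, a set $Q$ with $|Q|\le6q$ and $\Phi(Q)\le(1+\varepsilon)\mathrm{OPT}(q)$;*

*(b) a set $Q$ with $|Q|\le2q+3$, $\Phi(Q)\le2\,\mathrm{OPT}(q)$ and $\Phi^+(Q)\le\mathrm{OPT}(q)$.*

**Theorem 4** *Let $\Gamma$ be an integer and $\mathrm{OPT}(q)<\infty$. Then $\Phi(Q)=\Phi([n])$ for some set $Q$ with*

$$|Q|\le2(d+\delta)(d+1)(\delta+1)\le q(q+2)^2/2 .$$

*Given an $\alpha$-oracle, a set within this size bound with $\Phi(Q)\le\alpha\,\Phi([n])$ can be found in polynomial time. Conversely, for every even $q\ge4$, there is an instance with integer $\Gamma$ and explicitly listed solutions such that $\mathrm{OPT}(q)<\infty$, $\Phi([n])=0$, and $\Phi(Q)>0$ whenever $|Q|<q^3/32$.*

We do not determine the best constants in Theorem 3, nor whether the quadratic bound of Theorem 2 is necessary.

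## 2 Reformulation of $\Phi(Q)$

As shown in [5, Lemma 1], the maximum of $\xi(y)$ over $\Xi(Q,\mu)$ equals $\mu(y\cap Q)+\min\{|y\setminus Q|,\Gamma-\mu(Q)\}$. Since $|y|=p$, solution $y$ is feasible if and only if it passes at least one of the tests

$$\text{(A)}\quad\sum_{i\in Q}(1-\mu_i)y_i\ge d,\qquad\qquad\text{(B)}\quad\sum_{i\in Q}\mu_i(1-y_i)\ge\delta .$$

In this form, the budget constraint on $\mu$ can be dropped.

**Lemma 1** *$\Phi(Q)\le T$ if and only if, for every $\mu\in[0,1]^Q$, some $y\in\mathcal Y_T$ passes (A) or (B).*

**Proof :** Sufficiency is clear, as is necessity when $\mu(Q)\le\Gamma$. If $\mu(Q)>\Gamma$, scale $\mu$ down to $\tilde\mu$ with $\tilde\mu(Q)=\Gamma$. A solution that is feasible for $\tilde\mu$ satisfies $\tilde\mu(y\cap Q)\le b$. It therefore passes (B) for $\tilde\mu$, and hence for $\mu$. □

We next convexify the set of solutions, as is done in [12] for cost uncertainty.

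**Proposition 1** *$\Phi(Q)\le T$ if and only if there are $\lambda\in(0,1)$ and $x,x'\in\operatorname{conv}\mathcal Y_T$ such that*

$$\sum_{i\in Q}\min\{\lambda x_i,\ (1-\lambda)(1-x'_i)\}\ \ge\ \lambda d+(1-\lambda)\delta.\tag{1}$$

**Proof :** We may assume $\mathcal Y_T\neq\emptyset$. By Lemma 1, $\Phi(Q)\le T$ is equivalent to

$$\min_{\mu\in[0,1]^Q}\ \max_{\lambda,x,x'}\ \lambda\Big(\sum_{i\in Q}(1-\mu_i)x_i-d\Big)+(1-\lambda)\Big(\sum_{i\in Q}\mu_i(1-x'_i)-\delta\Big)\ge0,$$

where $\lambda\in[0,1]$ and $x,x'\in\operatorname{conv}\mathcal Y_T$. The objective is affine in $\mu$. It is also affine in $(\lambda,\lambda x,(1-\lambda)x')$, which ranges over a polytope. Exchanging min and max and minimizing over each $\mu_i$ gives (1). For $\lambda\in\{0,1\}$, the left-hand side of (1) vanishes and the inequality fails. □

**Observation 1** *If $y,y'\in\mathcal Y_T$ and $|y\setminus y'|\ge d+\delta$, then any set $Q$ of $\lceil d+\delta\rceil$ items of $y\setminus y'$ has $\Phi(Q)\le T$.*

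Indeed, (1) holds with $x=y$, $x'=y'$ and $\lambda=1/2$.

We now merge $x$ and $x'$ into a single point. For $\tau\in(0,1)$, define

$$s_\tau(t)=\min\Big\{\frac t\tau,\ \frac{1-t}{1-\tau}\Big\},\qquad \kappa(\tau)=\frac d\tau+\frac\delta{1-\tau}.$$

The function $s_\tau$ vanishes at $0$ and $1$, and $s_\tau(\tau)=1$. We call $\sum_{i\in[n]}s_\tau(x_i)$ the *score* of $x$.

**Definition 3** *A $T$-certificate is a pair $(x,\tau)\in\operatorname{conv}\mathcal Y_T\times(0,1)$ such that the score of $x$ is at least $\kappa(\tau)$. It is explicit if $x$ is given as a convex combination of a list of solutions of $\mathcal Y_T$.*

We have $\tau(1-\tau)s_\tau(t)=(1-\tau)t-(t-\tau)^+$ and $x([n])=p$. The condition on the score is thus equivalent to

$$g(x,\tau):=\Gamma\tau+\sum_{i\in[n]}(x_i-\tau)^+\le b.\tag{2}$$

Finally, let $I_q\subset(0,1)$ be the closed interval of values $\tau$ satisfying $(1-\tau)d+\tau\delta\le q\min\{\tau,1-\tau\}$.

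**Lemma 2** *(i) If $x\in\operatorname{conv}\mathcal Y_T$ and $\sum_{i\in Q}s_\tau(x_i)\ge\kappa(\tau)$, then $\Phi(Q)\le T$. In particular, this holds when $Q$ is the set of fractional coordinates of a $T$-certificate.*

*(ii) If $\mathrm{OPT}(q)\le T$, there is a $T$-certificate with $\tau\in I_q$.*

*(iii) If $\tau\in I_q$, then $\kappa(\tau)\le2q$ and $d+\delta\le q$.*

**Proof :** For (i), apply Proposition 1 with $x'=x$ and $\lambda=1-\tau$.

For (ii), take $(\lambda,x,x')$ satisfying (1) with $|Q|\le q$, and set $\tau=1-\lambda$ and $\bar x=\lambda x+\tau x'$. Each term of the sum in (1) is at most $\min\{\tau,1-\tau\}$, so $\tau\in I_q$. The $i$-th term is nonnegative and equals $\lambda x_i-(\bar x_i-\tau)^+$. Summing over all $i\in[n]$ gives $\lambda p-\sum_i(\bar x_i-\tau)^+\ge\lambda d+\tau\delta$, which is $g(\bar x,\tau)\le b$.

For (iii), dividing the inequality defining $I_q$ by $\tau(1-\tau)$ gives $\kappa(\tau)\le q/\max\{\tau,1-\tau\}\le2q$. Dividing it by $\min\{\tau,1-\tau\}$ gives $d+\delta\le q$. □

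## 3 Hardness with few additional queries

We use the hardness of the traveling salesman problem with distances one and two on Hamiltonian instances ([13] with [1]; see [11]). It provides a constant $\eta>0$ such that, unless P = NP, no polynomial-time algorithm finds, in every Hamiltonian graph on $N$ vertices, a cyclic order of the vertices with at most $\eta N$ non-adjacent consecutive pairs.

**Proof of Theorem 1 :** Let $\gamma=\eta/5$, and let $G$ be a Hamiltonian graph on $N$ vertices, where we may assume that $N$ is large. Double every edge, and glue $N^2$ copies of the resulting graph at one vertex, so that $p=N^2(N-1)$. Set

$$c=0,\qquad q=N^3,\qquad b=4(N-1),\qquad \Gamma=2b+4,$$

which gives $\delta=4N$.

This instance is feasible. Let $Q$ consist of a Hamiltonian cycle in each copy. Deleting a uniformly random edge from each cycle gives a point $x\in\operatorname{conv}\mathcal Y$ equal to $(N-1)/N$ on $Q$. The parallel edges contain a spanning tree $x'$ disjoint from $Q$. For $\lambda=N/(2N-1)$, both sides of (1) equal $\lambda p$.

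Now let $Q$ be any set with $|Q|\le(1+\gamma)q$ and $\Phi^+(Q)<\infty$. Call a copy *bad* if one of its cuts contains at most one edge of $Q$. Suppose that $b+2$ copies are bad, and fix such a cut in each. Reveal the value 1 on the queried edges of these cuts, and 0 on the rest of $Q$. Any spanning tree $y$ has an edge in each of the cuts. Giving value 1 to one such edge per cut is consistent with the revealed values, and uses a total budget of at most $2(b+2)=\Gamma$. Then $\xi(y)\ge b+2$, which contradicts $\Phi^+(Q)<\infty$.

Hence at least $N^2-4N+3$ copies are not bad. For large $N$, one of them contains at most $(1+2\gamma)N$ edges of $Q$, and these form a 2-edge-connected spanning subgraph of the copy. Take a spanning tree of this subgraph. Each leaf is incident to one of the at most $2\gamma N+1$ remaining edges, so there are at most $4\gamma N+2\le\eta N$ leaves. In a depth-first preorder of the tree, every non-leaf is followed by one of its neighbors. This yields the required cyclic order in polynomial time. □

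## 4 Polynomial-time algorithms with additional queries

By Lemma 2, it suffices to compute a certificate and then to concentrate its score on few items.

### 4.1 Proof of Theorem 2

The first step is the ellipsoid method with approximate separation, in the manner of [2].

**Lemma 3** *Let $I=[\tau_1,\tau_2]\subset(0,1)$ be a rational interval. Given an $\alpha$-oracle and $T$, one can in polynomial time either find an explicit $\alpha T$-certificate with $\tau\in I$, or conclude that no $T$-certificate has $\tau\in I$.*

**Proof :** Let $h(\mu,x,\tau)=\mu^Tx+\tau(\Gamma-\mu([n]))$, so that $g(x,\tau)=\max_{\mu\in[0,1]^n}h(\mu,x,\tau)$. For a nonempty $F\subseteq\mathcal Y$, the minimax theorem gives

$$\operatorname{val}(F):=\max_{\mu\in[0,1]^n}\ \min_{y\in F,\ j\in\{1,2\}}h(\mu,y,\tau_j)=\min_{x\in\operatorname{conv}F,\ \tau\in I}g(x,\tau).$$

This is the value of a linear program with $n+1$ variables and coefficients of polynomial size. Hence we can fix $\sigma>0$, of polynomial size and independent of $F$, such that $\operatorname{val}(F)>b$ implies $\operatorname{val}(F)\ge b+\sigma$.

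Run the ellipsoid method [9] on the polytope

$$\{\mu\in[0,1]^n\mid h(\mu,y,\tau_j)\ge b+\sigma,\ \forall y\in\mathcal Y_{\alpha T},\ j\in\{1,2\}\}.$$

At a point $\mu$ of the cube, call the oracle. If it returns $y$ with $h(\mu,y,\tau_j)\le b$ for some $j$, we have a violated inequality. Otherwise $h(\mu,y',\tau)>b$ for all $y'\in\mathcal Y_T$ and $\tau\in I$, so no $T$-certificate has $\tau\in I$, and we stop.

If we never stop in this way, the method produces a polynomial list $F\subseteq\mathcal Y_{\alpha T}$ whose inequalities have no solution in the cube. Then $\operatorname{val}(F)\le b$, and a linear program over $F$ yields the certificate. □

The second step counts the support of a basic solution, an argument used for fractional matchings by Füredi [7].

**Lemma 4** *From an explicit $T$-certificate $(x,\tau)$, one can compute in polynomial time a set $Q$ with $\Phi(Q)\le T$ and $|Q|\le2(d+\delta)\kappa(\tau)$.*

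**Proof :** Write $\kappa=\kappa(\tau)$, and note that $\kappa\ge d+\delta>1$. Let $F$ be the given list and $H=\{i\mid x_i\ge\tau\}$. Consider the polytope of probability vectors $w$ on $F$ for which $\sum_yw_yy$ is at least $\tau$ on $H$ and at most $\tau$ elsewhere. The score is affine on this polytope, so it is maximized at a vertex.

Replace $x$ by the point given by this vertex, and let $E=\{i\mid x_i=\tau\}$. We still have a certificate, and at most $|E|+1$ weights are positive.

If $|E|\ge\kappa$, return $\lceil\kappa\rceil$ items of $E$, which suffice by Lemma 2(i). If Observation 1 applies to two solutions of $F$, return the set it provides. Otherwise, fix a solution $y^1$ of positive weight. Every fractional coordinate of $x$ lies in $y\triangle y^1$ for one of the at most $|E|<\kappa$ other solutions $y$ of positive weight. Each of these sets has fewer than $2(d+\delta)$ items, so we may return the fractional coordinates. □

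**Algorithm 1:** Compute a query set from an interval $I$

1. By binary search on $\{0,\dots,c([n])\}$, find $T$ such that Lemma 3 returns a certificate for $T$, and either $T=0$ or it returns none for $T-1$.
2. Apply Lemma 4 to the resulting $\alpha T$-certificate.

Take $I=I_q$. By Lemma 2(ii), Lemma 3 returns a certificate for every $T\ge\mathrm{OPT}(q)$, so Step 1 ends with $T\le\mathrm{OPT}(q)$. By Lemma 2(iii), Step 2 returns at most $2\cdot q\cdot2q$ items. This proves Theorem 2.

### 4.2 Proof of Theorem 3(a)

Let $\mathcal B=\operatorname{conv}\mathcal Y$ be the base polytope of the matroid. We use two standard facts [6]:

- The endpoints of an edge of $\mathcal B$ differ by the exchange of one item.
- The affine hull of any nonempty face of $\mathcal B$ has the form $\{x\mid x(C)=r_C,\ \forall C\in\mathcal C\}$, for a partition $\mathcal C$ of $[n]$ and integers $r_C$.

The method of Ravi and Goemans [15] gives a $(1+\varepsilon)$-oracle. Guess the at most $1/\varepsilon$ items of cost greater than $\varepsilon T$ in the best solution. Minimize $\mu^Tx$ subject to $c^Tx\le T$ over the corresponding face of $\mathcal B$. An optimal vertex is a vertex of that face or lies on one of its edges. In the latter case, the endpoint with the smaller $\mu$-value costs at most $(1+\varepsilon)T$. Return the best basis found over all guesses.

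By Lemma 2(iii), it remains to replace Lemma 4 in Algorithm 1 by the following result. Its proof uses the parametric greedy algorithm for bases with a color constraint, see Gabow and Tarjan [8].

**Lemma 5** *For a matroid, from an explicit $T$-certificate $(x,\tau)$, one can compute in polynomial time a set $Q$ with $\Phi(Q)\le T$ and $|Q|\le2\kappa(\tau)+2(d+\delta)$.*

**Proof :** Write $\kappa=\kappa(\tau)$ and $x=\sum_{y\in F}w_yy$. A basis has score zero, so by moving $x$ towards a basis of $F$ we may assume that its score is exactly $\kappa$. Partition $[n]$ into

$$L=\{i\mid x_i<\tau\},\qquad E=\{i\mid x_i=\tau\},\qquad H=\{i\mid x_i>\tau\}.$$

Then

$$|E|+\frac{x(L)}\tau+\frac{|H|-x(H)}{1-\tau}=\kappa.\tag{3}$$

*Greedy bases.* Sort $L\cup H$ by the weights $c_i-\theta$ on $L$ and $c_i$ on $H$, and let $\theta$ increase from $-\infty$ to $+\infty$. Resolving ties one at a time gives orders $\prec_0,\dots,\prec_J$, each consistent with the weights for some $\theta$. The first puts $H$ before $L$, and the last puts $L$ before $H$. Each step moves one item of $L$ ahead of an adjacent item of $H$.

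For an independent set $S\subseteq E$, let $G(S,j)$ be the set obtained by extending $S$ greedily along $\prec_j$. Thus, for $i\in L\cup H$,

$$i\in G(S,j)\iff i\text{ is not spanned by }S\text{ and the predecessors of }i\text{ in }\prec_j.\tag{4}$$

Let $y\in F$ and $S=y\cap E$. Each $G(S,j)$ has minimum weight, for the corresponding $\theta$, among the bases that meet $E$ in $S$. As $j$ grows, $|G(S,j)\cap L|$ goes from the minimum to the maximum possible for such bases. By (4), it changes by at most one at each step. Hence there is an index $j(y)$ for which $y^\circ=G(S,j(y))$ satisfies

$$y^\circ\cap E=y\cap E,\qquad|y^\circ\cap L|=|y\cap L|.$$

Since $y^\circ$ has minimum weight and the two counts agree, $c(y^\circ)\le c(y)\le T$.

*Making all bases greedy.* Let $x^\circ=\sum_yw_yy^\circ$. It agrees with $x$ on $E$ and has the same sums over $L$ and over $H$. Move from $x$ to $x^\circ$ along a segment. By (3), the score stays equal to $\kappa$ until a coordinate of $L\cup H$ reaches $\tau$. If this happens, stop there and restart with the new partition. The set $E$ has grown, so there are at most $n$ restarts.

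Before each restart, replace the weights by a vertex of the polytope of probability vectors on the current list that give score $\kappa$ and satisfy $x_i\le\tau$ on $L$, $x_i=\tau$ on $E$ and $x_i\ge\tau$ on $H$. This can only enlarge $E$, and it keeps the list and the weights of polynomial size.

We eventually reach $x^\circ$ without changing the partition. It is then a $T$-certificate satisfying (3).

*Counting the fractional coordinates.* Let $\hat y=G(S,j)$ be a basis $y^\circ$ with the largest index $j=j(y)$. Extend $S=\hat y\cap E$ to a maximal independent subset $S'$ of $E$. When the index grows, items of $L$ lose predecessors and items of $H$ gain predecessors. By (4), every basis $y^\circ$ therefore satisfies

$$y^\circ\cap L\subseteq G(\emptyset,j)\cap L,\qquad H\setminus y^\circ\subseteq H\setminus G(S',j).$$

Also by (4), $G(S',j)\setminus E\subseteq\hat y\setminus E\subseteq G(\emptyset,j)$. Since $|G(\emptyset,j)|\le p=|\hat y|=|G(S',j)|$, we get

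$$|G(\emptyset,j)\cap L|\le|\hat y\cap L|+|S|,\qquad|H\setminus G(S',j)|\le|H\setminus\hat y|+|E\setminus S|.$$

Thus $x^\circ$ has at most $2|E|+|\hat y\cap L|+|H\setminus\hat y|$ fractional coordinates.

If Observation 1 applies to $\hat y$ and some $y^\circ$, return the set it provides. Otherwise $|\hat y\triangle y^\circ|<2(d+\delta)$ for every $y^\circ$. Averaging with the weights $w_y$ gives

$$|\hat y\cap L|+|H\setminus\hat y|\le x^\circ(L)+|H|-x^\circ(H)+2(d+\delta).$$

By (3), $x^\circ$ has at most $2\kappa+2(d+\delta)$ fractional coordinates, and Lemma 2(i) concludes the proof. □

### 4.3 Proof of Theorem 3(b)

Here we bound the cost only on average. Let $\mathcal B_T$ be the face of $\mathcal B$ on which $x_i=0$ whenever $c_i>T$, and let $P_T=\{x\in\mathcal B_T\mid c^Tx\le T\}\supseteq\operatorname{conv}\mathcal Y_T$. Consider the system

$$\begin{gathered}\lambda\in[0,1],\quad x,x'\in P_T,\quad 0\le z\le\lambda x,\quad z\le(1-\lambda)(\mathbf 1-x'),\\ z([n])=\lambda d+(1-\lambda)\delta\le q\min\{\lambda,1-\lambda\}.\end{gathered}\tag{5}$$

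Its solutions have $0<\lambda<1$. It is linear in $(\lambda,\lambda x,(1-\lambda)x',z)$ and can be solved in polynomial time [9]. By Proposition 1, the smallest integer $T$ for which it is feasible satisfies $T\le\mathrm{OPT}(q)$. Fix this $T$ and a feasible $\lambda$, compute a vertex $(x,x',z)$ of the remaining polytope, and let $Q=\{i\mid z_i>0\}$.

*Size of $Q$.* Let $\mathcal C$ be the partition associated with the smallest face of $\mathcal B$ containing $x$. Call $C\in\mathcal C$ *tight* if $z_i=\lambda x_i$ for all $i\in C$. A tight block that meets $Q$ has $z(C)=\lambda r_C\ge\lambda$, so there are at most $q$ such blocks. In each block that is not tight, choose an item $i_C$ with $z_{i_C}<\lambda x_{i_C}$.

Let $u\in\mathbb R^n$ be supported on $Q$, with $u(C)=0$ for all tight blocks. Define

$$v=\frac1\lambda\Big(u-\sum_{C\text{ not tight}}u(C)\,e_{i_C}\Big).$$

Then $v(C)=0$ for every block. For small $|t|$, we thus have $x+tv\in\mathcal B_T$ and $0\le z+tu\le\lambda(x+tv)$.

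The same construction applies with $\mathbf 1-x'$ and $1-\lambda$ in place of $x$ and $\lambda$. It imposes at most $q$ further equations on $u$ and gives a direction $v'$ for $x'$. Add the three equations $u([n])=c^Tv=c^Tv'=0$, which are linear in $u$. If $|Q|>2q+3$, there is a nonzero solution $u$, contradicting the choice of a vertex.

*Value of $Q$.* Let $\mu\in[0,1]^Q$. By (5), either $\sum_{i\in Q}z_i(1-\mu_i)\ge\lambda d$ or $\sum_{i\in Q}z_i\mu_i\ge(1-\lambda)\delta$. Hence $x$ satisfies (A) or $x'$ satisfies (B).

Maximize the left-hand side $f$ of that test over $P_T$. An optimal vertex lies between two bases of $\mathcal B_T$ that differ by at most one exchange. Their costs differ by at most $T$, and their $f$-values by at most 1. The basis with the larger $f$-value passes the test and costs at most $2T$. The cheaper basis costs at most $T$ and passes the test with $d-1$ or $\delta-1$ on the right-hand side, which is the test for $b+1$. Therefore $\Phi(Q)\le2T$ and $\Phi^+(Q)\le T$. □

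## 5 Attaining the full-information value

### 5.1 Proof of the upper bound in Theorem 4

The bound of Lemma 4 deteriorates when $\tau$ approaches 0 or 1. Integrality allows us to avoid both extremes.

**Lemma 6** *If $\Gamma$ is an integer and a $T$-certificate exists, then there is one with $\tau\in I^*:=\left[\frac1{\delta+1},\frac d{d+1}\right]$.*

**Proof :** We have $g(x,0)=p>b$ and $g(x,1)=\Gamma>b$. By (2), the $T$-certificates thus form a compact convex set. Take one with the largest $\tau$, so that $g(x,\tau)=b$ by continuity. Write $x=\sum_yw_yy$ with positive weights, and let $H=\{i\mid x_i>\tau\}$.

Suppose that one of these solutions has $|y\cap H|\ge b$. For small $t>0$, let $\tilde x=(1+t)x-ty\in\operatorname{conv}\mathcal Y_T$ and $\tilde\tau=(1+t)\tau<1$. The difference $\tilde x_i-\tilde\tau=(1+t)(x_i-\tau)-ty_i$ is positive exactly on $H$. Hence

$$g(\tilde x,\tilde\tau)=(1+t)b-t|y\cap H|\le b,$$

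which contradicts the choice of $\tau$.

Since $b$ is an integer, it follows that $x(H)\le b-1$. Using $|H|\ge x(H)$, we obtain

$$b=\Gamma\tau+x(H)-\tau|H|\le\Gamma\tau+(1-\tau)(b-1),$$

that is, $\tau\ge1/(\delta+1)$.

Now complement all solutions of $\mathcal Y_T$, replace $(x,\tau)$ by $(\mathbf 1-x,1-\tau)$, and exchange $d$ and $\delta$. This preserves both the score and $\kappa$. The role of $b$ is taken by $n-p-\delta$, which is an integer because $\Gamma$ is. The same argument shows that the smallest $\tau$ of a certificate satisfies $1-\tau\ge1/(d+1)$. The values of $\tau$ in certificates form an interval, and $1/(\delta+1)\le1/2\le d/(d+1)$, so this interval meets $I^*$. □

The function $\kappa$ is convex and equals $(d+1)(\delta+1)$ at both ends of $I^*$. Let $T=\Phi([n])$. Lemma 2(ii), applied with $n$ queries, gives a $T$-certificate. Lemmas 6 and 4 then give a set $Q$ with $\Phi(Q)=T$ and $|Q|\le2(d+\delta)(d+1)(\delta+1)$. This is at most $q(q+2)^2/2$, because $d+\delta\le q$ by Lemma 2. Running Algorithm 1 with $I=I^*$ proves the algorithmic statement.

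**Remark 1** *For integer $\Gamma$, we may always replace $q$ by $\min\{q,\ 2(d+\delta)(d+1)(\delta+1)\}$. Hence, if DDID-*Π *is polynomial for constant $q$, as under the hypothesis of [5, Theorem 2], it is polynomial for arbitrary $q$ when $d+\delta$ is constant.*

### 5.2 Proof of the lower bound in Theorem 4

Let $d,\delta\ge2$ be integers, $r=\lceil(d+1)/2\rceil$ and $m=r(\delta+1)$. Arrange $m$ *points* on two cycles of lengths $r+1$ and $r\delta-1$, and call any $r$ consecutive points of a cycle a *line*. There are $m$ lines, and each point lies on $r$ of them.

The incidence matrix of points and lines is nonsingular. Indeed, it consists of two circulant blocks with eigenvalues $1+\omega+\dots+\omega^{r-1}$, where $\omega^k=1$ and $k$ is the length of the cycle. None of these vanishes, because $k$ is coprime to $r$.

For each line $\ell$, create a solution $y_\ell=\ell\cup P_\ell\cup C$. Here $P_\ell$ consists of $d+1-r$ private items, and $C$ consists of $\delta$ items common to all these solutions. All these items cost 0. Thus $p=d+\delta+1$, and we set $b=\delta+1$ and $\Gamma=2\delta+1$. Finally, add one solution made of $p$ new items of cost 1.

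By Observation 1, $\mathrm{OPT}(d+\delta)<\infty$. Let $x$ be the average of the solutions $y_\ell$ and let $\tau=1/(\delta+1)$. Only the coordinates of $C$ exceed $\tau$, so $g(x,\tau)=\Gamma\tau+\delta(1-\tau)=b$. Hence $\Phi([n])=0$.

Let $Q$ be a query set and $U=\{\ell\mid P_\ell\not\subseteq Q\}$. We claim that $|U|>r$ implies $\Phi(Q)>0$. By monotonicity, we may assume that $Q$ contains all points and $C$. By nonsingularity, there is a vector $v$ on the points with $v(\ell)=-1$ for $\ell\in U$ and $v(\ell)=1/m$ for the other lines. Its total $V$ satisfies

$$rV=\sum_\ell v(\ell)<-|U|+1\le-r,$$

so $V<-1$.

For small $t>0$, set $\mu_i=1/r+tv_i$ on the points, $\mu_i=1$ on $C$, and $\mu_i=0$ elsewhere. For $y_\ell$, the left-hand side of (A) is $r-1-tv(\ell)+|P_\ell\cap Q|$. This equals $d-t/m$ if $\ell\notin U$, and is at most $d-1+t$ if $\ell\in U$. The left-hand side of (B) is $\delta+t(V-v(\ell))<\delta$. No solution of cost 0 passes either test, and the claim follows from Lemma 1.

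Consequently, $\Phi(Q)=0$ requires

$$|Q|\ge(m-r)(d+1-r)=\delta\left\lfloor(d+1)^2/4\right\rfloor\ge\delta d^2/4 .$$

Taking $d=\delta=q/2$ completes the proof of Theorem 4. □

### 5.3 Example

**Example 1** *(Layered shortest path) Let $\mathcal Y$ be the set of $s$–$t$ paths in a layered acyclic graph, so that all paths have the same number of arcs. Rounding the costs and applying dynamic programming, as in [10], gives a $(1+\varepsilon)$-oracle whose running time is polynomial in the input size and $1/\varepsilon$. Suppose that $\mathrm{OPT}(q)<\infty$. In time polynomial in the same quantities, Algorithm 1 finds at most $4q^2$ arcs whose observation guarantees a cost of at most $(1+\varepsilon)\mathrm{OPT}(q)$. If $\Gamma$ is an integer, it also finds at most $q(q+2)^2/2$ arcs whose observation is within a factor $1+\varepsilon$ of observing the whole network.*
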